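# The Sharp Threshold for Detecting Constant Correlation in Gaussian Data Anonymized by Any Compact Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two standard Gaussian vectors are either independent, or $\rho$-correlated up to an unknown element of a known compact group of orthogonal matrices. Row permutations give the database correlation detection problem, and other groups give unlabeled graphs, point clouds, matrices and tensors. For fixed $\rho$ and every sequence of groups, this paper determines the threshold for detection with vanishing error. It is exactly the point where the untruncated second moment, which is the Molien series of the group, begins to diverge. For finite groups, the threshold is $0$ or $1$. For compact groups, the only critical values of $\rho^2$ above $1/2$ are $1/(2\cos(\pi/q))$ for integers $q\ge3$, and all of them occur. Polynomial tests of bounded degree reach the threshold whenever the second moment stays bounded at some positive correlation. The proof uses the classification of finite simple groups.

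## 1 Introduction

A common way to anonymize a data set is to apply a secret symmetry to it. The rows of a table are shuffled, the vertices of a network are relabeled, or the features are written in a secret orthonormal basis. Before trying to undo the symmetry, an adversary who holds a second data set may ask whether the two are related at all.

K and Nazer [1] posed this question for Gaussian tables with $n$ shuffled rows and $d$ columns. Their test compares column sums, the simplest polynomials that the shuffle preserves. Their converse bounds the second moment of the likelihood ratio and then truncates it. Both tools are normally analyzed one model at a time, and truncation can be essential. For Gaussian graphs, where the critical correlation vanishes as the graph grows, the second moment diverges at half the critical value of $\rho^2$ [2].

This paper treats all compact groups at once, with $\rho$ fixed as the dimension grows. In this regime, truncation never changes the threshold. We also classify the thresholds. A sequence of finite groups either hides every fixed correlation, as a shuffled database with bounded $d$ does, or hides none. Continuous groups allow intermediate thresholds, which are governed by spectral radii of finite multigraphs.

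### 1.1 Related Work

Elimelech and Huleihel [3] closed the gap in [1] for growing $d$. Jiao, Wu and Xu [4], building on Bai and Hsing [5], showed that for fixed $d$ the risk vanishes only if $\rho^2\to1$. Graphs were treated in [2] and hidden linear dependencies in [6]. Tree counts give efficient methods for graphs [7] and for Procrustes matching [8]. To our knowledge, no exact threshold was known for general groups.

For Gaussian mean shifts, [9, Theorem 2] compares testing with the optimized second moment after rescaling the signal by a constant. Lemma 1 below is an analogue for correlations. See [10, 11] for related uses of reverse hypercontractivity. Our main task is to remove the constant.

Several other ideas are borrowed. Lemma 3 is an equivariant relative of polynomial regularity lemmas [12, 13], and Lemma 9 uses the multiplicity argument for quasirandom groups [14]. The count in Lemma 7 is familiar from Hagedorn transitions in gauge theory [15]. Lemma 6 is a finite counterpart of growth gaps for infinite permutation groups [16]. The analysis of primitive linear groups follows the pattern of Collins [17] and Green [18].

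### 1.2 Outline

Section 2 states the problem and Section 3 the results. Section 4 constructs the tests. Section 5 proves the converse and derives the thresholds. The appendices contain the group-theoretic proofs and a technical inequality.

## 2 Problem Statement

**Notation.** We write $\mathbb E_g$ for the Haar average, $G^0$ for the identity component of $G$, and $\|\cdot\|$ for the operator norm of a matrix. *Representations* are real and orthogonal, and *modules* are complex. For sequences indexed by $n$, we often omit the index. "Bounded" means uniformly in $n$, and constants $c,C>0$ do not depend on $n$.

### 2.1 Probabilistic Model

Let $G$ be a closed subgroup of $O(N)$ and let $\rho\in(0,1)$. Both are known. Under $\mathbb P_0$, the vectors $X,Y\sim\mathcal N(0,I_N)$ are independent. Under $\mathbb P_{1|g}$, for $g\in G$,
$$Y=\rho\,gX+\sqrt{1-\rho^2}\,Z,$$
where $X$ and $Z$ are independent standard Gaussian vectors. The model of [1] has $N=nd$ and $G=S_n$.

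### 2.2 Detection

The risk of a test $\phi$ is
$$\mathbb P_0\{\phi=1\}+\sup_{g\in G}\mathbb P_{1|g}\{\phi=0\},$$
and its infimum over tests is $R^*(G,\rho)$. A *test of degree $D$* compares a polynomial in $(X,Y)$ of degree at most $D$ with a constant. Given its coefficients, it takes $N^{O(D)}$ arithmetic operations.

For a sequence $G_n\le O(N_n)$, we say that *bounded-degree tests succeed* if, for every $\epsilon>0$, there is a $D$ such that a test of degree $D$ has risk at most $\epsilon$ for all large $n$.

### 2.3 Invariants

Let $m_k(G)$ be the dimension of the space of $G$-invariant homogeneous polynomials of degree $k$, and let $m_{\le k}=m_0+\dots+m_k$. For a representation $V$ and $0<t<1$, put $\Delta_t(g|V)=\det(I-tg|_V)^{-1}$. This number is positive. Molien's formula is
$$M_G(t)\triangleq\sum_{k\ge0}m_k(G)t^k=\mathbb E_g\,\Delta_t(g|\mathbb R^N).\tag{1}$$
By positivity, passing to a subgroup of index $j$ multiplies $M_G(t)$ by at most $j$.

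We identify a symmetric tensor $f\in\mathrm{Sym}^l$ with the polynomial $\langle f,x^{\otimes l}\rangle$. Let $h_f$ be the Hermite polynomial with leading part $f/\sqrt{l!}$. The map $f\mapsto h_f$ is an equivariant isometry into Gaussian $L^2$, and
$$\mathbb E_{1|I}\,h_f(X)h_{f'}(Y)=\rho^l\langle f,f'\rangle.\tag{2}$$
Tensors of different orders are regarded as orthogonal.

## 3 Main Results

Throughout, $G_n\le O(N_n)$ is any sequence of closed subgroups, and $\rho\in(0,1)$ does not depend on $n$. Define the *growth rate* and the *threshold* by
$$\lambda=\limsup_{k\to\infty}\Big(\liminf_{n\to\infty}m_k(G_n)\Big)^{1/k},\qquad t^*=\inf\{t\in(0,1):M_{G_n}(t)\to\infty\},$$
with $\inf\emptyset=1$. Let $\mathcal R$ be the set of spectral radii of nonzero symmetric matrices with nonnegative integer entries.

**Theorem 1 (Detection Achievability).** *If $\rho^2>1/\lambda$, then bounded-degree tests succeed.*

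**Theorem 2 (Detection Converse).** *Suppose that $M_{G_n}(t_0)$ is bounded for some $t_0>0$. Then there is a subsequence whose growth rate $\lambda$ lies in $\mathcal R$, and along which $M_{G_n}(t)$ is bounded for every $t<1/\lambda$. Along it, the risk is bounded away from zero for each $\rho^2<1/\lambda$. If the groups are finite, then this $\lambda$ equals $1$.*

Together, these lead to the main result.

**Theorem 3 (Sharp Threshold).** *If $\rho^2>t^*$, then $R^*(G_n,\rho)\to0$. If $\rho^2<t^*$, then $R^*(G_n,\rho)\not\to0$.*

*Moreover, bounded-degree tests succeed for all $\rho^2>t^*$ if either $M_{G_n}(t_0)$ is bounded for some $t_0>0$, or every $m_k(G_n)$ is nondecreasing in $n$.*

Since the sequence is arbitrary, Theorem 3 has a uniform form. For all $0<t<\rho^2$ and $\epsilon>0$, there is a $B$ such that every compact group, in every dimension, satisfies
$$M_G(t)\ge B\quad\Longrightarrow\quad R^*(G,\rho)\le\epsilon.$$

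**Theorem 4 (Possible Thresholds).**

1. *If the groups are finite, then $t^*\in\{0,1\}$.*
2. *If $t^*>1/2$, then $t^*=1/(2\cos(\pi/q))$ for an integer $q\ge3$.*
3. *If all subsequences have the same threshold, then $t^*=0$ or $1/t^*\in\mathcal R$.*

*All of the listed values occur.*

The following examples are obtained in the proofs.

| Data | Hidden symmetry | $t^*$ |
|---|---|---|
| $n\times d$ table, $d$ fixed | row permutation | $1$ |
| weighted graph on $n$ vertices | vertex permutation | $0$ |
| $j$ symmetric $n\times n$ matrices | $X_i\mapsto gX_ig^{\mathsf T}$, $g\in O(n)$ | $1/j$ |
| $j$ square $n\times n$ matrices | $X_i\mapsto g_iX_ig_{i+1}^{\mathsf T}$, $g_i\in O(n)$ | $1/(2\cos\frac{\pi}{j+2})$ |

**Remark 1.** The assumption that $\rho$ is fixed is necessary. For graphs, the second moment diverges at $\rho^2=(2+\epsilon)\frac{\log n}{n}$, but detection is impossible up to $(4-\epsilon)\frac{\log n}{n}$ [2].

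**Remark 2.** The proofs use compactness and give no explicit values for $B$ or $D$. They do not decide the case $\rho^2=t^*$. We also leave open whether bounded-degree tests succeed without either extra condition in Theorem 3. Theorem 1 and the nondecreasing case of Theorem 3 do not use the classification of finite simple groups.

## 4 Achievability

We first construct a test that loses a factor $5$ in the correlation. We then apply it to nearly Gaussian polynomials of high degree $l$. Their correlation is $\rho^l$, so the loss in $\rho$ is only $5^{1/l}$.

**Lemma 1.** *Let $H\le O(w_1)\times\dots\times O(w_q)$ be closed. Let $\xi,\eta$ be standard Gaussian vectors in $\bigoplus_l\mathbb R^{w_l}$. Under $\mathbb Q_0$ they are independent. Under $\mathbb Q_1$ the coordinate pairs are independent Gaussian pairs, with correlation $\rho_l\in(0,1)$ in summand $l$. Let $m_\alpha$ count the $H$-invariants of multidegree $\alpha$, and put*
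$$S=\sum_{|\alpha|\le D}m_\alpha c_\alpha^2,\qquad c_\alpha=\prod_l(\rho_l/5)^{\alpha_l}.$$
*There is a polynomial $F(\xi,\eta)\ge0$ of degree at most $4D$, invariant in each argument, such that $\mathbb E_{\mathbb Q_0}F=1$ and $\mathbb E_{\mathbb Q_1}F^{-1/2}\le S^{-1/2}$.*

*Proof.* Let $(p_{\alpha j})_j$ be an orthonormal basis of the invariant Hermite polynomials of multidegree $\alpha$. With $Z$ standard Gaussian, set
$$f(\xi,\eta)=S^{-1/2}\sum_{|\alpha|\le D}\sum_jc_\alpha p_{\alpha j}(\xi)p_{\alpha j}(\eta),\qquad F(u)=\mathbb E_Z\,f\Big(\frac{u+2Z}{\sqrt5}\Big)^2.$$
Then $\mathbb E_{\mathbb Q_0}F=\mathbb E_{\mathbb Q_0}f^2=1$.

Let $U\sim\mathbb Q_1$ and $U'=(U+2Z)/\sqrt5$. The correlations within $U'$ are $\rho_l/5$, so $\mathbb Ef(U')=\sqrt S$. The covariance of $U$ is at most $2I$, so the squared canonical correlations of $U$ and $U'$ are at most $1/3$. Under this condition, Borell's reverse hypercontractive inequality [19] states that
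$$\big\|\mathbb E[\psi(U')\mid U]\big\|_{-1/2}\ge\|\psi(U')\|_{1/2}\qquad\text{for }\psi\ge0.$$
Taking $\psi=f^2$ gives $(\mathbb EF(U)^{-1/2})^{-2}\ge(\mathbb E|f(U')|)^2\ge S$. ∎

By Markov's inequality, comparing $F$ with $S^{1/3}$ has risk at most $2S^{-1/3}$. Taking $q=1$ and $D\to\infty$ gives
$$R^*(G,\rho)\le2M_G(\rho^2/25)^{-1/3}.\tag{3}$$

For $f\in\mathrm{Sym}^l$, let $f_{(j)}:\mathrm{Sym}^j\to\mathrm{Sym}^{l-j}$ be contraction with $f$. A sequence of subspaces of $\mathrm{Sym}^l$ is *flat* if $\|f_{(j)}\|\to0$ uniformly over its unit vectors, for all $0<j<l$. This is automatic for $l=1$.

**Lemma 2.** *Let $f_1,\dots,f_w$ be orthonormal tensors of fixed orders $l_i\ge1$, each spanning a flat sequence. Put $\xi(x)=(h_{f_i}(x))_{i\le w}$.*

*(a) The pairs $(\xi_i(X),\xi_i(Y))$ converge jointly, in law and in moments, to independent standard Gaussian pairs. Their correlations are $0$ under $\mathbb P_0$ and $\rho^{l_i}$ under $\mathbb P_{1|I}$.*

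*(b) For each fixed degree and all large $n$, the polynomials $f_i$ satisfy no nontrivial algebraic relation of at most that degree.*

*Proof.* (a) The self-contractions $f_{i,(j)}^{\mathsf T}f_{i,(j)}$ have Hilbert–Schmidt norm at most $\|f_{i,(j)}\|\to0$. By the Nualart–Peccati theorem, each coordinate is asymptotically normal. By the Peccati–Tudor theorem, coordinatewise normality and convergence of covariances imply joint normality for variables in fixed Wiener chaoses [20, Theorems 5.2.7 and 6.2.3]. The covariances are given by (2). Moments converge by hypercontractivity.

(b) Give the $i$th variable weight $l_i$. If the claim fails, then along a subsequence the leading parts of the $\xi_i$ satisfy relations $\Phi_n$ that are homogeneous of one weight $k$. After normalizing, we may assume $\Phi_n\to\Phi\ne0$.

Replace each monomial of $\Phi_n$ by the corresponding product of monic Hermite polynomials, and substitute $\xi(x)$. The resulting polynomial $p_n(x)$ has degree less than $k$. By (2),
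$$\mathbb E_{1|I}\,p_n(X)p_n(Y)\ge\rho^{k-1}\,\mathbb Ep_n(X)^2.$$
By (a), the ratio of these two expectations tends to $\rho^k$, a contradiction. ∎

**Lemma 3 (Gaussian generators).** *Suppose that $m_k(G_n)$ is bounded for each $k$. Along a subsequence, there are flat $G_n$-stable subspaces $W_l\subset\mathrm{Sym}^l$, of eventually constant dimensions $w_l$, with the following property. For each $k$ and all large $n$, every invariant of degree $k$ is a polynomial in elements of $W_1,\dots,W_k$.*

*Proof.* Call a sequence of subspaces *small* if it is $G_n$-stable and has bounded dimension. Fix $l$. As long as some subsequence carries a nonzero small flat subspace of $\mathrm{Sym}^l$ orthogonal to those already chosen, pass to that subsequence, make the dimension constant, and choose the subspace.

Each chosen subspace gives an invariant $\sum_ih_{f_i}^2$, where the $f_i$ form an orthonormal basis of it. By Lemma 2(a), these invariants converge to independent chi-squared variables. They are therefore linearly independent for large $n$, so the procedure stops within $\sup_nm_{\le2l}(G_n)$ steps. Let $W_l$ be the sum of the chosen subspaces. Do this for every $l$ and take a diagonal subsequence.

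Let $P_l$ be the degree-$l$ part of the algebra generated by the $W_j$. We show by induction on $l$ that, along any subsequence, every small $E\subset\mathrm{Sym}^l$ eventually lies in $P_l$. Applied to the space of invariants, this proves the lemma.

If the claim fails, replace $E$ by $(E+P_l)\cap P_l^\perp$. This space is small, orthogonal to $W_l$, and nonzero along a subsequence. Hence it is not flat. Let $(f_i)$ be an orthonormal basis of it. Along a further subsequence, for some $0<j<l$ and $\delta>0$, the operator $\sum_if_{i,(j)}^{\mathsf T}f_{i,(j)}$ has top eigenvalue at least $\delta$.

This operator commutes with $G_n$ and has trace $\dim E$, so its top eigenspace $E_1$ is small. The span $E_2$ of the spaces $f_{i,(j)}E_1$ is also small. By induction, $E_1\subset P_j$ and $E_2\subset P_{l-j}$. For $u\in E_1$ and $v=f_{i,(j)}u$, we obtain $\langle v,v\rangle=\langle f_i,uv\rangle=0$, because $uv\in P_l$. Thus the operator vanishes on $E_1$, a contradiction. ∎

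*Proof of Theorem 1.* Fix $\epsilon>0$. If no degree suffices, then there is a subsequence along which the required degree tends to infinity. Passing to a subsequence cannot decrease $\lambda$. It is therefore enough to find tests of one degree along some subsequence.

If some $m_k(G_n)$ is unbounded, apply Lemma 1 with $q=1$ and $D=k$. Otherwise, apply Lemma 3. Choose $t\in(1/\lambda,\rho^2)$, and then $J$ such that $\rho^{2l}/25\ge t^l$ for all $l>J$.

An equivariant surjection is surjective on invariants. Lemma 3 and the multigraded form of (1) thus give, for fixed $k>J$ and large $n$,
$$\mathbb E_g\prod_{l\le k}\Delta_{t^l}(g|W_l)\ge m_k(G_n)t^k.$$
Each factor is positive and at most $(1-t^l)^{-w_l}$. Hence
$$\mathbb E_g\prod_{J<l\le k}\Delta_{t^l}(g|W_l)\ \ge\ m_k(G_n)t^k\prod_{l\le J}(1-t^l)^{w_l}.\tag{4}$$

Given $S_0$, the inequality $\lambda t>1$ lets us fix $k$ so that the right side exceeds $S_0+1$ for large $n$. The left side equals $\sum_\alpha m_\alpha t^{\sum_l l\alpha_l}$, where $m_\alpha$ refers to the action on $W=\bigoplus_{J<l\le k}W_l$. This series is dominated termwise by the convergent series for the trivial group, which does not depend on $n$. So for some fixed $D$, its terms with $|\alpha|\le D$ sum to at least $S_0$.

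Apply Lemma 1 to the action on $W$ with $\rho_l=\rho^l$. By the choice of $J$, we have $S\ge S_0$. The resulting polynomials $F_n$ are nonnegative, have mean one, and lie in a fixed finite-dimensional space. Along a subsequence they converge to some $F$. By Fatou's lemma, $F$ satisfies the two moment bounds of Lemma 1 with $S_0$ in place of $S$.

Build $\xi$ from orthonormal bases of the summands of $W$, and compare $F_n(\xi(X),\xi(Y))$ with $S_0^{1/3}$. This test has degree at most $4Dk$. It is invariant, so its missed detection probability does not depend on $g$. By Lemma 2(a) and the portmanteau theorem, its risk has limit superior at most $2S_0^{-1/3}$. This is less than $\epsilon$ for large $S_0$. ∎

## 5 Converse

We start from the usual second moment bound.

**Lemma 4.** $R^*(G,\rho)\ge1/(4M_G(\rho^2))$.

*Proof.* Let $L=\mathbb E_g\,d\mathbb P_{1|g}/d\mathbb P_0$. Averaging Mehler's formula over $G$ gives $L=\sum_k\rho^k\sum_fh_f(X)h_f(Y)$, where $f$ runs over an orthonormal basis of the invariants of degree $k$. Thus $\mathbb E_0L^2=M_G(\rho^2)$. By Cauchy–Schwarz, false alarm and missed detection probabilities $\alpha,\beta$ satisfy $(1-\beta)^2\le\alpha M_G(\rho^2)$. So either $\beta\ge1/2$ or $\alpha\ge1/(4M_G(\rho^2))$. ∎

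The growth rate only sees invariants of fixed degree, whereas $M_{G_n}$ also counts those whose degree grows with $n$. To control the latter, we determine the structure of groups with bounded $M_{G_n}(t_0)$. Lemmas 5–8 are proved in Appendix A.

### 5.1 Structure

A *block system* of a representation $V$ is an orthogonal decomposition $V=\bigoplus_{\omega\in\Omega}U_\omega$ into nonzero subspaces permuted by $G$. We call $V$ *primitive* if every block system has one block. For a finite $G$-set $\Omega$, put $\Delta_t(g|\Omega)=\prod(1-t^\ell)^{-1}$, with one factor for each cycle of $g$, of length $\ell$.

A sequence of representations or $G$-sets is *tame* if $\mathbb E_g\Delta_t^p$ is bounded for each $t<1$ and each $p\ge1$. By Hölder's inequality, a sum of boundedly many tame sequences is tame.

**Lemma 5 (Blocks).** *Let $(U_\omega)_{\omega\in\Omega}$ be a block system.*

*(a) The stabilizer of $\omega$ has at most $m_k(G)$ independent invariants of degree $k$ on $U_\omega$. Also, $G$ has at most $m_{2k}(G)$ orbits on $k$-subsets of $\Omega$.*

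*(b) If all blocks have dimension at most $b$, then $\Delta_t(g|\Omega)^{-b}\le\Delta_t(g|V)\le\Delta_t(g|\Omega)^b$.*

*(c) Suppose that $K=\prod_\omega K_\omega$ is a closed normal subgroup, where $K_\omega\le O(U_\omega)$ and $M_{K_\omega}(t)\le B$. Then $\mathbb E_{k\in K}\Delta_t(kg|V)\le\Delta_t(g|\Omega)^{B/t}$.*

**Lemma 6 (Permutation groups).** *A sequence of finite $G$-sets with at most $C^k$ orbits on $k$-subsets, for all $k$, is tame.*

We next describe the source of intermediate thresholds. Let $K$ be a product of boundedly many groups of type SU, SO or Sp, whose smallest rank $r$ tends to infinity. Let $\mathcal E$ consist of their natural modules and the duals of these, up to isomorphism.

A *two-index module* is $E\otimes F$ with $E\ne F$ in $\mathcal E$, or $\mathrm{Sym}^2E$, or $\wedge^2E$. We say that the last two are built from $E$ and $E$. For large $r$, a two-index module has exactly one nontrivial irreducible constituent, which determines it.

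A representation $V$ of $K$ is *quadratic* if, after adding boundedly many trivial summands, $V_{\mathbb C}$ is a sum of boundedly many members of $\mathcal E$ and two-index modules. We always pass to a subsequence on which the list of summands has a fixed form. Let $Q(E,F)$ count the two-index summands built from $E$ and $F^*$. Since $V_{\mathbb C}$ is self-dual, the matrix $Q$ is symmetric. Put $\lambda_V=\max(1,\|Q\|)\in\mathcal R$.

**Lemma 7 (Quadratic representations).** *(a) $M_K(t)$ is bounded for each $t<1/\lambda_V$.*

*(b) If $\lambda_V>1$, then $m_{\le l}(K)\ge\lambda_V^l\,l^{-C}$ for all even $l$ with $C\le l\le r$.*

**Lemma 8 (Primitive groups).** *Let $H\le O(U)$ be primitive, with $M_H(t_0)$ bounded and $\dim U\to\infty$. Along a subsequence, one of the following holds.*

*(A) $U=\mathrm{Std}_s\otimes\mathbb R^\mu$ and $H\le S_s\times O(\mu)$, where $\mu$ is bounded and $\mathrm{Std}_s$ is the sum-zero subspace of $\mathbb R^s$.*

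*(L) $U$ is a quadratic representation of the product of one or two simple factors of $H^0$, neither of which fixes a nonzero vector. All other simple factors have bounded rank.*

An invariant of degree $l\ge1$ is *indecomposable* if it is orthogonal to all products of invariants of smaller positive degrees. The indecomposables generate the ring of invariants.

**Lemma 9.** *Suppose that the smallest dimension $r$ of a nontrivial irreducible representation of $K$ tends to infinity. Then its indecomposables of each fixed degree form a flat sequence.*

*Proof.* Let $f$ be a unit indecomposable. If $u\in\mathrm{Sym}^j$ is invariant, then so is $v=f_{(j)}u$, and $\langle v,v\rangle=\langle f,uv\rangle=0$. Thus $f_{(j)}^{\mathsf T}f_{(j)}$ kills all invariant vectors. It commutes with $K$ and has trace one. Each nonzero eigenvalue therefore has multiplicity at least $r$ and is at most $1/r$. ∎

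### 5.2 Proof of Theorem 2

We pass to subsequences freely. By hypothesis, $m_k(G)\le C^k$ for all $k$.

**Step 1: decomposition.** The representation $V=\mathbb R^N$ has at most $m_2(G)$ irreducible summands. In each, choose a block system with as many blocks as possible. Then $G$ is transitive on these blocks, and each stabilizer acts primitively on its block. Let $\Omega$ be the set of all blocks. It is tame by Lemmas 5(a) and 6. By Lemmas 5(a) and 8, the blocks of each summand have bounded dimension, or type (A), or type (L).

**Step 2: the first two kinds are tame.** For blocks of bounded dimension, use Lemma 5(b).

Let $V'$ be a summand of type (A). A vector in block $\omega$ is a list $x_{\omega1},\dots,x_{\omega s}\in\mathbb R^\mu$ with sum zero. The group permutes the quadratic forms $|x_{\omega i}|^2$, and hence the set $\tilde\Omega$ of pairs $(\omega,i)$.

The squarefree monomials in these forms are linearly independent. It suffices to check this for one block and $\mu=1$. A nonzero polynomial in $x_1^2,\dots,x_s^2$ that vanishes on $\sum x_i=0$ vanishes on all $2^{s-1}$ hyperplanes $\sum\pm x_i=0$. For large $s$, its degree therefore exceeds $2s$.

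It follows that $G$ has at most $m_{2k}(G)$ orbits on $k$-subsets of $\tilde\Omega$, so $\tilde\Omega$ is tame. Now induce $\mathbb R^s\otimes\mathbb R^\mu=U_\omega\oplus\mathbb R^\mu$ from the stabilizer of $\omega$ to $G$. We obtain $\tilde V=V'\oplus V''$. Here $\tilde V$ has $\mu$-dimensional blocks indexed by $\tilde\Omega$, and $V''$ has $\mu$-dimensional blocks indexed by part of $\Omega$. Lemma 5(b) gives
$$\Delta_t(g|V')\le\Delta_t(g|\tilde\Omega)^\mu\,\Delta_t(g|\Omega)^\mu,$$
so $V'$ is tame.

Write $V=V_0\oplus V_1$, where $V_1$ collects the summands of type (L). Then $V_0$ is tame. If $V_1=0$, as happens for finite groups, the theorem holds with $\lambda=1$, since $m_{2k}\ge1$ always.

Otherwise, each simple factor of $G^0$ either has bounded rank or has rank tending uniformly to infinity. Call the latter factors *large*, and let $K$ be their product. It is normal in $G$, acts trivially on $V_0$, and satisfies the hypothesis of Lemma 9.

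**Step 3: a large factor acts on boundedly many blocks.** Suppose that a large factor $T$, with Lie algebra $\mathfrak t$, acts nontrivially on unboundedly many blocks. These have boundedly many isomorphism types as representations of $T$. Indeed, $G$ has boundedly many orbits on pairs consisting of a block and a large factor acting on it, and $T$ has boundedly many outer automorphisms. So for any fixed $v$, we can choose a set $J$ of $v$ blocks of one type.

For $x$ in such a block, consider the form $(a,b)\mapsto\langle ax,bx\rangle$ on $\mathfrak t$, and let $\beta(x)$ be its traceless part. An element of $\mathfrak t$ with rank two on the natural module kills some $x\ne0$ in the block. For this $x$ the form is singular and nonzero, so $\beta(x)\ne0$.

For distinct $\omega,\omega'\in J$, the polynomial $\operatorname{tr}(\beta(x_\omega)\beta(x_{\omega'}))$ is therefore a nonzero $K$-invariant. Its average over the action of $T$ on $x_\omega$ alone is zero. So it is not generated by invariants of the separate blocks. Invariants are graded by their degrees in the blocks, and hence some indecomposable of degree at most four involves exactly these two blocks.

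For any pair $e$ of blocks, take a homogeneous orthonormal basis of the indecomposable $K$-invariants of degree at most four that involve exactly $e$. Its size is bounded, by Lemma 7(a). Let $p_e$ be the sum of the squares of its elements. Then $G$ permutes the $p_e$ as it permutes the pairs, and $p_e$ vanishes when either block is set to zero.

For a graph $\gamma$ on $J$, put $p_\gamma=\prod_{e\in\gamma}p_e$. By Lemmas 9 and 2(b), the $p_\gamma$ are linearly independent for large $n$. Sum $p_\gamma$ over the $G$-orbit of $\gamma$, and set all blocks outside $J$ to zero. What remains is a nonempty sum over graphs isomorphic to $\gamma$. Nonisomorphic graphs thus give independent $G$-invariants. Counting graphs with $2v$ edges yields
$$m_{\le16v}(G)\ge\frac{((v-1)/4)^{2v}}{v!}.$$
For large $v$, this contradicts $m_k\le C^k$.

**Step 4: the upper bound.** Join two blocks of $V_1$ if some large factor acts on both. By Step 3, this graph has bounded degree. Graph distance is $G$-invariant, and $G$ has boundedly many orbits on pairs. The components therefore have bounded diameter and bounded size.

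Let $\mathcal C$ be the set of components. For $c\in\mathcal C$, let $V_c$ be the sum of its blocks and $K_c$ the product of its large factors. Then $K=\prod_cK_c$, and $V_c$ is a quadratic representation of $K_c$. By Lemmas 5(a) and 6, $\mathcal C$ is tame and has boundedly many orbits.

Put $\lambda_0=\max_c\lambda_{V_c}\in\mathcal R$. For $t<1/\lambda_0$, Lemmas 7(a) and 5(c) give a constant $p$ such that
$$M_G(t)=\mathbb E_g\big[\Delta_t(g|V_0)\,\mathbb E_{k\in K}\Delta_t(kg|V_1)\big]\le\mathbb E_g\big[\Delta_t(g|V_0)\,\Delta_t(g|\mathcal C)^p\big].$$
This is bounded by tameness. In particular, $\lambda\le\lambda_0$.

**Step 5: the lower bound.** Suppose that $\lambda_0>1$, and fix $c$ attaining it. Let $W_l$ be the space of indecomposable $K_c$-invariants of degree $l$ on $V_c$. Along a diagonal subsequence, its dimension $w_l$ is eventually constant. We have $\limsup_lw_l^{1/l}\ge\lambda_0$. Otherwise $\prod_l(1-t^l)^{-w_l}$ would converge for some $t>1/\lambda_0$, contradicting Lemma 7(b).

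Let $H$ be the group induced on $V_c$ by its stabilizer, and let $\chi$ be its character on $W_l$. By Lemma 10(a),(c), there is a constant $b$ such that a random $h\in H$ lies within $1/(2l)$ of $K_c$ with probability at least $(2l)^{-b}$. For such $h$, we have $\chi(h)\ge w_l/2$. Hence
$$\dim(\mathrm{Sym}^2W_l)^H=\tfrac12\,\mathbb E_h[\chi(h)^2+\chi(h^2)]\ge\tfrac18(2l)^{-b}w_l^2-\tfrac12w_l.$$
By Lemmas 9 and 2(b), $\mathrm{Sym}^2W_l$ embeds in the polynomials of degree $2l$ for large $n$. By Lemma 5(a), the same lower bound then holds for $m_{2l}(G)$. Thus $\lambda=\lambda_0$. The statement about the risk follows from Lemma 4. ∎

### 5.3 The Thresholds

*Proof of Theorem 3.* If $\rho^2<t^*$, then $M_{G_n}(\rho^2)$ is bounded along a subsequence, and Lemma 4 applies.

Let $\rho^2>t^*$, and suppose that the risk is bounded away from zero along a subsequence. By (3), $M_{G_n}(\rho^2/25)$ is bounded there. Theorem 2 gives a further subsequence, with growth rate $\lambda$, along which $M_{G_n}(t)$ is bounded for every $t<1/\lambda$. Hence $1/\lambda\le t^*<\rho^2$. By Theorem 1 the risk tends to zero along it, a contradiction.

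If $M_{G_n}(t_0)$ is bounded, the same argument shows that every subsequence has a further subsequence on which bounded-degree tests succeed. They therefore succeed on the whole sequence. If the counts are nondecreasing, then $M_{G_n}(t)\le\sum_k\lim_jm_k(G_j)\,t^k$. When all these limits are finite, this gives $1/\lambda\le t^*$, and Theorem 1 applies. When one is infinite, Lemma 1 applies directly. ∎

*Proof of Theorem 4.* Let $0<t_0<t^*$. Then $M_{G_n}(t_0)$ is bounded along a subsequence. Theorem 2 gives a further subsequence with growth rate $\lambda\in\mathcal R$ and, by Fatou's lemma, with threshold exactly $1/\lambda$. Moreover, $t_0\le1/\lambda\le t^*$. This proves parts 1 and 3.

By Kronecker's theorem, the elements of $\mathcal R$ below $2$ have the form $2\cos(\pi/q)$ [21, Theorem 1.1.1]. Only finitely many of their reciprocals exceed a given $t_0>1/2$. Letting $t_0\uparrow t^*$ proves part 2.

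Finally, take a nonzero symmetric $a\times a$ matrix $Q$ with nonnegative integer entries. Let $O(n)^a$ act by $X\mapsto g_iXg_j^{\mathsf T}$ on $Q_{ij}$ square matrices for each $i<j$, and on $Q_{ii}$ symmetric matrices for $i=j$. The subgroup $SO(n)^a$ has bounded index, so Lemma 7 gives $t^*=1/\|Q\|$ along every subsequence. Paths give the values in part 2. Tables have $t^*=1$ by (5) below. Weighted graphs have $t^*=0$, because the number of unlabeled graphs with $k$ edges grows faster than exponentially. ∎

## A Omitted Proofs from Section 5

We use the following published facts. The first two rely on the classification of finite simple groups.

- **(F1)** A primitive permutation group of degree $u$ that does not contain $A_u$ has order less than $50u^{\sqrt u}$ [22].
- **(F2)** A finite nonabelian simple group $T$ is generated by two elements, so $|\mathrm{Aut}\,T|\le|T|^2$ [23]. If $T$ is not alternating and has a nontrivial projective module of dimension $d$, then $\log|T|\le C\log^2d$ [24].
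- **(F3)** For large $s$, the only nontrivial transitive action of $A_s$ on fewer than $\binom s2$ points is the natural one [25, Theorem 5.2A]. Its only nontrivial irreducible projective module of dimension below $s^2/5$ is the standard one [26, 27].
- **(F4)** For a compact simple Lie group of large rank $r$, a nontrivial irreducible module of dimension at most $r^3/8$ is natural, dual to natural, or a constituent of a two-index module. This follows from Weyl's dimension formula; see also [28].
- **(F5)** For products of the groups U, O and Sp, the invariants in a tensor product of natural and dual modules are spanned by complete pairings of indices. The pairings of $2l$ indices are linearly independent when all ranks are at least $l$ [29].

### A.1 Proof of Lemma 5

(a) Take an invariant of positive degree on $U_\omega$ and sum its $G$-translates. Restricting the sum to $U_\omega$ recovers it. For the second claim, the orbit sums of $\prod_{\omega\in J}|x_\omega|^2$ over $k$-subsets $J$ are linearly independent.

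(b) A cycle of length $\ell$ through $\omega$ contributes $\det(I-t^\ell g^\ell|_{U_\omega})^{-1}$. This lies between $(1-t^\ell)^b$ and $(1-t^\ell)^{-b}$.

(c) For random $k$, the contributions of different cycles are independent. On $U_\omega$, the map $(kg)^\ell$ has the law of $k_\omega g^\ell$. So the mean contribution is
$$\sum_jt^{\ell j}\operatorname{tr}\big(g^\ell\mid(\mathrm{Sym}^jU_\omega)^{K_\omega}\big)\le M_{K_\omega}(t^\ell)\le1+Bt^{\ell-1}\le(1-t^\ell)^{-B/t}.\qquad∎$$

### A.2 Proof of Lemma 6

We first record the database case. The invariants of $S_s$ on $s\times p$ tables have a basis of orbit sums of monomials. These are indexed by multisets of at most $s$ nonconstant monomials in $p$ variables. Hence, uniformly in $s$,
$$M_{A_s}(t)\le2M_{S_s}(t)\le2\prod_{j\ge1}(1-t^j)^{-\binom{p+j-1}{j}}<\infty.\tag{5}$$

It suffices to find a tame subsequence of any subsequence. By Hölder's inequality, we may assume that $G$ is transitive on $\Omega$. We may also assume that it is faithful. In this proof, a block is a class of an invariant partition of $\Omega$.

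The hypothesis passes to quotients of $\Omega$ and to the action of a block stabilizer on its block. It forces any such action of large degree $u$ to have order at least
$$\max_k\binom ukC^{-k}\ge e^{cu}.\tag{6}$$

We induct on the number of orbits on pairs, starting from $|\Omega|=1$. A quotient by nonsingleton blocks has fewer such orbits, so it is tame. If there are nonsingleton blocks of bounded size, Lemma 5(b) finishes the proof. Assume therefore that the smallest size of a nonsingleton block tends to infinity.

Let $K$ be a minimal normal subgroup of $G$, and let $O$ be one of its orbits, of size $u\to\infty$. Choose a minimal nonsingleton block inside $O$. Its stabilizer acts primitively on it, and by (6) and (F1) induces at least the alternating group. Its stabilizer in $K$ induces a transitive normal subgroup of that action, so $K$ is nonabelian. Thus $K$ is a power of a nonabelian simple group $T$.

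Suppose that $K$ induces $T^b$ on $O$. Adding a factor to a subproduct either preserves its orbits or at least doubles their size. So at most $\log_2u$ factors already act transitively. The product of the remaining factors centralizes a transitive group and thus has order at most $u$. Hence $b\le2\log_2u$.

The group induced on $O$ by its stabilizer has order at most $u\,b!\,|\mathrm{Aut}\,T|^b$. By (6) and (F2), $\log|T|\ge cu/\log u$. Since $T$ has a primitive action of degree at most $u$, (F1) gives $T=A_s$ with $s\ge cu/\log^2u$.

By (F3), a factor acting nontrivially on $O$ has natural orbits there. A second factor would preserve each of these $u/s<s$ orbits and centralize $A_s$ on it. It would therefore act trivially, so $b=1$.

The supports of the factors of $K$ thus form an invariant partition of $\Omega$. Each support is a grid $[s]\times[q]$. Its columns are the orbits of the factor, and its rows are the sets of points with equal stabilizers in the factor. The stabilizer of the support acts inside $S_s\times S_q$.

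If $q>1$, the rows are nonsingleton blocks, so $q\to\infty$. For each fixed $v$, there are then at least $(v/3)^{3v}/(v!)^2$ orbits on $3v$-subsets. This contradicts the hypothesis for large $v$.

Hence $q=1$, and $K$ is the full product of the alternating groups on the supports. Apply Lemma 5(c) to $p$ copies of $\mathbb R^\Omega$, using (5) and the tameness of the set of supports. This bounds $\mathbb E_g\Delta_t(g|\Omega)^p$. ∎

### A.3 Proof of Lemma 7

Adding $j$ trivial summands multiplies $M_K(t)$ by $(1-t)^{-j}$ and $m_{\le l}$ by at most $(l+1)^j$. We may therefore assume that they have been added. Replace each SU by U and each SO by O, obtaining $\tilde K$. All summands extend to $\tilde K$, compatibly with duals and invariant bilinear forms, so the real representation extends as well.

(a) By (F5), the invariants of $\tilde K$ are spanned by complete contractions. Each variable has at most two indices, so every contraction is a product of closed and open chains. Chains correspond to walks in the multigraph of $Q$, and at most $C\lambda_V^l$ of them have degree $l$. Thus
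$$M_{\tilde K}(t)\le\prod_{l\ge1}(1-t^l)^{-C\lambda_V^l}<\infty\qquad\text{for }t<1/\lambda_V.$$
The group $\tilde K$ is obtained from $K$ by adjoining boundedly many reflections and circles of scalars. The circles act with weights of absolute value at most two. So $\tilde K$ has bounded size over $K$, in the sense of Appendix B, and Lemma 10(b) gives the claim.

(b) For even $l$, there are $\operatorname{tr}Q^l\ge\lambda_V^l$ closed chains with a marked start and direction. The dihedral group of order $2l$ acts on them. A chain fixed by a given nonidentity element is determined by $l/2+1$ consecutive steps. So only $O(l\lambda_V^{l/2})$ chains have a symmetry, and for large $l$ there are at least $\lambda_V^l/(4l)$ free orbits.

For $l\le r$, the underlying pairings are linearly independent by (F5). To obtain polynomials, we symmetrize over the variables and symmetrize or antisymmetrize within $\mathrm{Sym}^2E$ and $\wedge^2E$. These operations average over signed permutations of the pairings. A pairing with trivial stabilizer has nonzero average, and different orbits have disjoint supports. The free orbits therefore give linearly independent invariants. ∎

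### A.4 Proof of Lemma 8

Put $N=\dim U$ and $t=t_0/2$.

**The normal structure.** By primitivity, every closed normal subgroup of $H$ acts isotypically on $U$. Let $Z$ be a maximal abelian normal subgroup. It spans a copy of $\mathbb R$ or $\mathbb C$ in $\mathrm{End}(U)$, so its centralizer $H_1$ has index at most two. By maximality, every abelian subgroup of $H_1$ that is normal in $H$ lies in $Z$. In particular, $Z$ contains the center of $H^0$.

Let $\Gamma/Z$ be generated by the minimal nontrivial closed subgroups of $H_1/Z$ that are normalized by $H$. Then
$$\Gamma/Z=P\times T_1\times\dots\times T_a,$$
where $P$ is finite abelian and each $T_i$ is a nonabelian simple group, finite or Lie. The Lie factors correspond to all the simple factors of $H^0$, and we use the same names for both.

The center of $\Gamma$ is $Z$. Its centralizer in $H_1$ is also $Z$. Otherwise that centralizer would contain the preimage of a minimal subgroup, and this preimage would be central in $\Gamma$.

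The preimages of the displayed factors commute, because the $T_i$ are perfect. The irreducible $\Gamma$-submodules of $U_{\mathbb C}$ are all isomorphic or conjugate, so each is faithful. Each is a tensor product of modules of dimensions $d_0,d_1,\dots,d_a$, one for each factor. Here $d_i\ge2$ for $i\ge1$. Also $d_0^2=|P|$, since the commutator pairing on $P$ is nondegenerate. In particular, $d_0d_1\cdots d_a\le N$.

The kernel of the action of $H_1/Z$ on $\Gamma/Z$ embeds in $\mathrm{Hom}(P,Z)$. A simple Lie group has at most six outer automorphisms. Therefore
$$[H:ZH^0]\le2\,|P|\,|\mathrm{Aut}\,P|\;a!\,6^a\prod_{T_i\text{ finite}}|\mathrm{Aut}\,T_i|.\tag{7}$$
Let $H'$ be the subgroup normalizing every $T_i$. It satisfies $M_{H'}(t_0)\le a!\,M_H(t_0)$.

**A size estimate.** Give $T_i$ weight $\dim T_i$ if it is a Lie group, weight $s$ if it is $A_s$, and weight $1$ otherwise. Let either $K=1$ and $\nu=N$, or $K=T_1$ be a Lie factor and $\nu=N/d_1$. Let $\sigma$ be the largest weight outside $K$, or $1$ if there is no such factor. We claim that, if $\nu\to\infty$,
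$$\log M_K(t)\le\sigma\nu^{o(1)}.\tag{8}$$

Indeed, $a\le1+\log_2\nu$ and $|P|\le\nu^2$. Outside $K$ we have $d_i\le\nu$, so $\sigma\le C\nu^2$. By (F2) and (F3), the logarithm of (7) is at most $\sigma\nu^{o(1)}$.

In a module of dimension $d_i$, each simple coroot has norm less than $d_i$. Every element of a Lie factor is therefore the exponential of a Lie algebra element of norm at most $2\pi d_i^2$. The exponential is $1$-Lipschitz on skew matrices, so the factor is covered by $(Cd_i^2/\delta)^{\dim T_i}$ sets of diameter $\delta$. The group $Z$ is covered by $C/\delta$ such sets. Multiplying these covers at scale $\delta/(a+1)$ shows that $H'$ has size $\sigma\nu^{o(1)}$ over $K$. Lemma 10(b) gives (8).

For $K=1$ we have $M_K(t)=(1-t)^{-N}$. So some factor, say $T_1$, has weight at least $N^{1-o(1)}$.

**The alternating case.** Suppose that $T_1=A_s$. By (F3), the derived subgroup of its preimage is $A_s$, acting by copies of $\mathrm{Std}_s$. It is normal in $H$, because a second such factor would force $(s-1)^2\le N$. Thus $U=\mathrm{Std}_s\otimes\mathbb R^\mu$ and $H\le S_s\times O(\mu)$, with $\mu=s^{o(1)}$.

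Lemma 10(b),(c) gives $\log M_{A_s}(t)\le C\mu^2\log(2\mu)$. On the other hand, $\binom{\mu+2}3\le s$. Using sets of cubic monomials in the basis described before (5), we get
$$(1-t)^{-\mu}M_{A_s}(t)\ge(1+t^3)^{\binom{\mu+2}3}.$$
Hence $\mu$ is bounded, and (A) holds.

**The Lie case.** Now $T_1$ is classical, of rank $r_1\ge N^{1/2-o(1)}$, and (F4) applies to its module. If the module is a constituent of a two-index module, put $K=T_1$.

Otherwise the module is a natural module $E$ or its dual, and $\nu=N/d_1\le r_1^{1+o(1)}$. If $\nu$ is bounded, then (L) holds. If $\nu\to\infty$, then $U_{\mathbb C}$ contains
$$v=\lfloor\min(r_1,\nu/2)\rfloor=\nu^{1-o(1)}$$
copies of $E\oplus E^*$. Their $v^2$ pairings are algebraically independent, so $M_{T_1}(t)\ge(1-t^2)^{-v^2}$. By (8), another factor $T_2$ has weight at least $\nu^{2-o(1)}$. Since $d_2\le\nu$, it is a classical Lie group of rank $\nu^{1-o(1)}$. By (F4), its module is natural or dual to natural. Put $K=T_1T_2$.

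For either choice of $K$, let $r$ be its smallest rank and $\mu$ the number of irreducible $K$-summands of $U_{\mathbb C}$. Then $\mu=r^{o(1)}$ and $a\le2+\log_2\mu$. Applying Lemma 10(b),(c) to $H'$ gives $\log M_K(t)\le r^{o(1)}$.

If $\mu\to\infty$, then $U$ contains a quadratic subrepresentation $V$ with $\lambda_Vt>2$. Lemma 7(b), with $l\in\{r-1,r\}$ even, then gives $\log M_K(t)\ge cr$. This is a contradiction. So $\mu$ is bounded. All other factors have $d_i\le\mu$, and (L) holds. ∎

## B Technical Inequalities

Let $K$ be a closed normal subgroup of a closed group $H\le O(V)$. We say that $H$ has *size $b\ge2$ over $K$* if, for every $0<\delta\le1/2$, it is covered by at most $\delta^{-b}$ sets $KD$, where $D\subset O(V)$ has diameter at most $\delta$.

**Lemma 10.** *(a) If $H$ has size $b$ over $K$, then a Haar element of $H$ lies within $\delta\le1/2$ of $K$ with probability at least $\delta^b$.*

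*(b) In that case, for $0<t<t'<1$,*
$$\log M_K(t)\le2\log M_H(t')+C_{t,t'}\,b\log b.$$

*(c) If $K$ has boundedly many outer automorphisms and $V_{\mathbb C}$ has $\mu$ irreducible $K$-summands, then $H$ has size $O(\mu^2)$ over $K$.*

*Proof.* (a) If $h,h'\in H\cap KD$, then $hh'^{-1}$ lies within $\delta$ of $K$. So $\delta^{-b}$ translates of the event in question cover $H$.

(b) For $u\in[t,t']$, define
$$\psi(h)=\mathbb E_{k\in K}\Delta_u(kh|V)=\sum_ju^j\operatorname{tr}\big(h\mid(\mathrm{Sym}^jV)^K\big).$$
This function is positive, is constant on cosets of $K$, and has mean $M_H(u)$. If $\|h-I\|\le\delta$, then $\|h^{\otimes j}-I\|\le j\delta$, and so $\psi(h)\ge M_K(u)-\delta uM_K'(u)$.

Put $y=\log M_K$. We may assume that $y(t)\ge2$. Since $\int_t^{t'}y'/y^2\le1$, some $u$ satisfies $y'(u)\le y(u)^2/(t'-t)$. Take $\delta=(t'-t)/(2y(u)^2)$. By (a), $M_H(t')\ge\frac12\delta^bM_K(u)$. That is,
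$$y(u)\le\log(2M_H(t'))+b\log\frac{2y(u)^2}{t'-t}.$$
Now use $2b\log y\le y/2+2b\log(4b)$ and $y(t)\le y(u)$.

(c) The elements of $H$ that induce inner automorphisms of $K$ form a subgroup of bounded index. Each is the product of an element of $K$ and an orthogonal matrix commuting with $K$. Such matrices lie in the unit ball of an algebra of real dimension at most $\mu^2$. That ball is covered by $(C/\delta)^{\mu^2}$ sets of diameter $\delta$. ∎
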